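# Certified Neural Networks Are Low-Dimensional for General Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The CROWN framework certifies robustness for any activation function and any valid choice of linear bounds. We ask which classifiers become certifiable when all of this freedom is used, and answer the question for Gaussian inputs at a constant $\ell_2$ radius $\epsilon$. On all but an arbitrarily small mass of its certified inputs, a network with $N$ neurons agrees with a classifier that reads only $(\log N)^{O(1/\epsilon^2)}$ linear features and is robust at almost the same radius. The bound does not depend on the input dimension, depth, weights or activation, and the order $1/\epsilon^2$ of the exponent is optimal. Conversely, every robust classifier on $k$ features is matched by a shallow certifiable network with $\exp(O(k\log k))$ neurons. Hence no choice of activation or depth saves more than a quasi-polynomial factor over a shallow ReLU, tanh, sigmoid or arctan network. The results extend to LP relaxations and branch and bound.

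## 1 Introduction

Linear bound propagation is a standard way to prove that a neural network (NN) keeps its prediction on a ball around an input. Zhang et al. [1] introduced CROWN, which needs only an upper and a lower line for each neuron and therefore applies to general activation functions. One of their motivations was the design of activations with better robustness. This suggests a question about the framework as a whole: *if the activation, the architecture and the bounding lines may all be chosen freely, which classifiers can be certified with $N$ neurons?*

We study this question for standard Gaussian inputs in $\mathbb R^d$ and an $\ell_2$ radius $\epsilon$ independent of $d$. This is the largest meaningful scale. By Gaussian isoperimetry, a balanced classifier is robust on mass at most $2\Phi(-\epsilon)$, where $\Phi$ is the normal distribution function. Robust classifiers at this scale can depend on all $d$ directions, as a threshold on $\|x\|_2$ does. We show that efficiently certified classifiers cannot, and that up to quasi-polynomial size this is the only obstruction.

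Our contributions are the following.

- We prove that the certified predictions of any NN are essentially determined by $(\log N)^{O(1/\epsilon^2)}$ linear features, with almost no loss of radius (Theorem 3.3).
- We prove a converse (Theorem 3.4). Together, the two theorems convert any certified NN into a shallow certified NN of quasi-polynomial size with a standard activation (Corollary 3.5).
- We show that the exponent $\Theta(1/\epsilon^2)$ is already attained by CROWN-Ada on ReLU networks (Theorem 4.1).

## 2 Background and Related Work

Most known limits of convex relaxations concern a given network. Salman et al. [3] placed Fast-Lin [2] and CROWN below a common LP relaxation and measured its gap. Mao et al. [8] constructed networks on which multi-neuron relaxations are arbitrarily loose. The closest work on $\ell_2$ perturbations is SDP-CROWN [6], which shows that replacing a ball by a box can cost a factor $\sqrt n$ in a layer of width $n$; see also [7]. These results leave open whether another network, perhaps with another activation, could certify the same predictions.

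A second line of work ranges over all networks. Baader et al. [9] showed that single-neuron relaxations cannot be exact for any ReLU network computing the maximum of two inputs. If approximation is allowed, interval bounds are universal for ReLU [10] and for squashable activations [11], through constructions of size exponential in $d$. We determine when that exponential size can be avoided. Table 1 summarizes the comparison.

**Table 1: Results on the reach of relaxation-based certification.**

| Work | Ranges over | Conclusion |
|---|---|---|
| [3, 6, 8] | particular networks | the relaxation is loose |
| [9] | all ReLU networks computing a function | exact bounds are impossible |
| [10, 11] | networks of unrestricted size | certified approximation is possible |
| This paper | all networks of size $N$, all activations | low dimension is necessary and, up to quasi-polynomial size, sufficient |

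Our main theorem resembles Friedgut's junta theorem [13] and Austin's theorem for $\ell_\infty$-Lipschitz functions [14], with the linear juntas of De, Mossel and Neeman [15] in place of coordinate juntas. Certifying a ball through a surrounding polyhedron is familiar from work on linear regions [12]. The idea that a gradient of low complexity forces structure appears in Eldan [16], who measures complexity by Gaussian width. We measure it by mutual information, using a Han-type inequality, the I-MMSE identity [17] and the level-$k$ argument from hypercontractivity [18]. Our converse builds on the classical union-of-polytopes network, in the spirit of [10, 11].

## 3 A structure theorem for certified neural networks

**Overview of our results.** Section 3.1 shows that a CROWN certificate holds on a polyhedron with few facets and states the resulting structure theorem. Section 3.2 gives the converse for the four activations treated in [1]. Section 3.3 covers stronger verifiers and other settings.

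### 3.1 General framework

**Notations.** Let $f:\mathbb R^d\to\mathbb R$ be a feed-forward NN with $N$ hidden neurons, whose sign is the predicted label. Its activations are arbitrary and may differ between neurons.

For every pre-activation, CROWN back-substitutes the lines of earlier neurons to obtain affine bounds $f^L,f^U$. It sets $l=\min f^L$ and $u=\max f^U$ over the ball $\mathbb B_2(x_0,\epsilon)$, and then picks lines $h_L\le\sigma\le h_U$ on $[l,u]$. It *certifies* $x_0$ if the output interval excludes $0$. We use two particular choices of lines:

- *CROWN-Ada* treats a ReLU exactly unless $l<0<u$. In that case $h_U$ is the chord, and $h_L(y)$ equals $y$ if $u\ge|l|$ and $0$ otherwise.
- For nondecreasing $\sigma$, *interval bounds* are the constant lines $h_L=\sigma(l)$ and $h_U=\sigma(u)$.

Throughout, $X\sim\mathcal N(0,I_d)$ and *mass* means Gaussian measure. We write $|\cdot|$ for the Euclidean norm, $P_U$ for the orthogonal projection onto $U$, and $C,c$ for positive absolute constants.

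**Definition 3.1 (Facet certificate).** A point $x_0$ has an $(M,\epsilon)$-*certificate* if there are unit vectors $w_1,\dots,w_M$ such that the predicted label is constant on
$$Q_{x_0}=\{x:\ w_i\cdot(x-x_0)<\epsilon\ \text{ for all } i\}.$$
The vectors may depend on $x_0$ in any way. We denote by $A_+$ and $A_-$ the sets of such points with label $+$ and $-$.

**Lemma 3.2 (CROWN certifies a polyhedron).** If CROWN, with any valid lines, certifies $x_0$ at radius $\epsilon$, then $x_0$ has a $(2N+1,\epsilon)$-certificate.

*Proof.* Suppose the label is $+$. Consider the inequalities $f^L>l$ and $f^U<u$ for each hidden neuron, and $f^L>l$ for the output. Omit those with a constant left side, for which equality holds everywhere. Each remaining inequality has the form $w\cdot(x-x_0)<\epsilon$ with $|w|=1$.

Let $x$ satisfy all of them. Back-substitution is valid at $x$ as soon as all earlier pre-activations lie in their intervals. By induction on the layers, every pre-activation therefore lies in its interval, and the output satisfies $f(x)\ge l>0$. The label $-$ is symmetric. ∎

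**Theorem 3.3 (Certified classifiers are low-dimensional).** Let $0<\epsilon\le1$, $0<\eta\le\frac12$ and $M\ge3$, and put $D=\lceil 8/(\epsilon^2\eta^3)\rceil$. For every classifier on $\mathbb R^d$ there are a subspace $U$ with
$$\dim U\le (C D^4\log M)^{2D},$$
a $1$-Lipschitz function $G:U\to\mathbb R$, and a set $E$ of mass at most $\eta$, such that
$$\pm\,G(P_Ux)>(1-\eta)\epsilon\qquad\text{for all } x\in A_\pm\setminus E .$$
In particular, at each such $x$ the classifier $\operatorname{sign}G(P_U\,\cdot)$ gives the certified label and is robust at radius $(1-\eta)\epsilon$.

The theorem makes no assumption on how many inputs are certified. One subspace serves for all of them, although the facets of $Q_{x_0}$ change with $x_0$.

The proof, in Appendix A, has three steps.

1. Soft maxima over the facets give a margin function whose curvature is bounded on one side by $O(\log M)$. Heat flow makes this bound two-sided on average.
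2. The smoothed gradient of this function can then be recovered from a noisy observation carrying only $O(\log^2M)$ nats about $X$.
3. An observation with so little information can predict only few polynomials of degree at most $D$. This confines the relevant part of the gradient to a small subspace.

### 3.2 Case studies: ReLU, tanh, sigmoid and arctan activations

We next show that standard activations attain everything that Theorem 3.3 permits.

**Theorem 3.4 (Low-dimensional robust classifiers are certifiable).** Let $\epsilon,\eta$ be as above. Let a classifier depend only on $P_Ux$, where $\dim U=k\ge1$, and let $S$ be the set of points at which it is robust at radius $\epsilon$. There is a NN with at most $(Ck/(\epsilon\eta^3))^k$ hidden neurons that is certified with the same label, at radius $(1-\eta)\epsilon$, on all of $S$ outside a set of mass $\eta$. The NN can be taken to be either

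- **(a)** a ReLU network with three hidden layers, certified by CROWN-Ada; or
- **(b)** a network with two hidden layers, certified by interval bounds, with any prescribed activation that is nondecreasing, nonconstant and bounded below.

Part (b) includes ReLU, tanh, sigmoid and arctan. The proof is in Appendix B. Applying Theorem 3.4 to $\operatorname{sign}G(P_U\,\cdot)$ gives the following.

**Corollary 3.5 (The gain from activation and depth is at most quasi-polynomial).** In the setting of Theorem 3.3, there are networks of types (a) and (b) with at most
$$\exp\!\big(C_{\epsilon,\eta}(\log M)^{2D+1}\big)$$
hidden neurons that certify the label $\pm$ at radius $(1-\eta)^2\epsilon$ on $A_\pm$, outside a set of mass $2\eta$. Here $C_{\epsilon,\eta}$ depends only on $\epsilon$ and $\eta$.

**Summary.** Fix any classification task with Gaussian inputs. Let $\mathrm{Cert}(N,\epsilon)$ be the best CROWN-certified accuracy over all networks with at most $N$ hidden neurons, all activations and all lines. Let $\mathrm{Rob}(k,\epsilon)$ be the best true robust accuracy of a classifier on at most $k$ linear features. For fixed $\epsilon$ and $\eta$,
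$$\mathrm{Cert}(N,\epsilon)\le\mathrm{Rob}\big(O((\log N)^{2D}),\,(1-\eta)\epsilon\big)+\eta,$$
$$\mathrm{Rob}(k,\epsilon)\le\mathrm{Cert}\big(e^{O(k\log 2k)},\,(1-\eta)\epsilon\big)+\eta .$$
Thus, up to arbitrarily small losses in accuracy and radius, a task is certifiable with size quasi-polynomial in $d$ exactly when it has a robust solution on polylogarithmically many features.

### 3.3 Extension to other verifiers and settings

**Convex relaxations and branching.** Suppose a verifier proves $M$ bounds in turn, each by optimizing over the ball subject to convex constraints on the input and the activations. Suppose these constraints hold for every execution of the network, on any input in $\mathbb R^d$, that obeys the earlier bounds and the current branching decisions.

For each bound, the inputs at which the constraints permit a violation form a convex set disjoint from the ball. An input with a different label violates some bound along its branch, so it belongs to the set of the first bound it violates. Separating each set from the ball by a hyperplane gives an $(M,\epsilon)$-certificate.

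Theorem 3.3 therefore applies with $M=2N+1$ to LP-Full and the convexified CROWN-Quad of [1], and to one pass of $\alpha$-CROWN [4]. For branch and bound [5], $M$ is the total number of bounds computed in the tree. If the bounding box of the ball is also used, add $2d$. Methods that propagate the quadratic ball constraint to hidden layers, such as SDP-CROWN and Lipschitz bounds, are not covered.

**Other norms, covariances and classes.** An $\ell_p$ ball of radius $\epsilon\max(1,d^{1/p-1/2})$ contains the $\ell_2$ ball of radius $\epsilon$. A CROWN certificate for it is thus again a $(2N+1,\epsilon)$-certificate.

For inputs $\mathcal N(\mu,\Sigma)$ with $0\prec\Sigma\preceq s^2I$, whitening turns an $(M,\epsilon)$-certificate into an $(M,\epsilon/s)$-certificate. The dimension bound then holds with $\min(1,\epsilon/s)$ in place of $\epsilon$.

For a fixed number of classes, apply the theorem to each class against the rest and add the subspaces.

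## 4 Tightness

**The exponent.** The first result shows that $1/\epsilon^2$ is the right order.

**Theorem 4.1.** For every $\epsilon\le10^{-5}$ and all sufficiently large $N$, there is a ReLU network with at most $N$ hidden neurons that CROWN-Ada certifies at radius $\epsilon$ on mass at least $0.95$, with the following property. Every classifier on at most $(\log N)^{c/\epsilon^2}$ linear features disagrees with it on certified inputs of mass at least $0.4$.

**Robustness alone is not enough.** The classifier $\operatorname{sign}(|x|^2-d)$ is robust at radius $\epsilon$ on mass tending to $2\Phi(-\sqrt2\epsilon)$. If $\dim U=o(d)$, then with probability $1-o(1)$ it equals $\operatorname{sign}(|P_{U^\perp}x|^2-\dim U^\perp)$. The latter is asymptotically balanced and independent of $P_Ux$. So no function of $P_Ux$ predicts this classifier with accuracy above $\frac12+o(1)$.

**The overhead.** The same classifier shows that the size in Corollary 3.5 cannot be made polynomial in $M$ for networks of type (b).

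**Proposition 4.2.** Fix a sufficiently small $\epsilon>0$ and let $d$ be a large square. The classifier $\operatorname{sign}(|x|^2-d)$ has $(M,\epsilon)$-certificates with $\log M=O(\sqrt d)$ on mass at least $0.999$. If interval bounds certify its labels on some NN at radius $r$ on mass at least $0.99$, then that NN has at least $\frac12e^{r^2d/16}$ neurons.

The proofs are in Appendices C and D.

## 5 Conclusion

For Gaussian inputs and constant $\ell_2$ radius, we have characterized up to quasi-polynomial size what CROWN can certify with general activation functions: the robust classifiers of few linear features. The bounds are asymptotic and are not numerically useful at present network sizes. They also say nothing about radii that shrink polynomially with $d$, including $\ell_\infty$ radii of order $d^{-1/2}$. We do not know the best dependence on $\eta$, or whether type (a) networks in Corollary 3.5 can have polynomial size.

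## Appendix A: Proof of Theorem 3.3

Let $Z$ be an independent copy of $X$. We write $\|\cdot\|_p$ for Gaussian $L^p$ norms, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, and $\mathcal I$ for mutual information. The operator $\Pi_D$ is the $L^2$ projection onto polynomials of degree at most $D$. We use three standard facts.

- **Hermite expansion** [18, Ch. 11]. If $\varphi=\sum_j\varphi_j$ is the expansion by degree, then $\|\nabla\varphi\|_2^2=\sum j\|\varphi_j\|_2^2$ and $\mathbb E\|\nabla^2\varphi\|_F^2=\sum j(j-1)\|\varphi_j\|_2^2$. Moreover, $\mathbb E\varphi(\rho x+\sqrt{1-\rho^2}Z)=\sum\rho^j\varphi_j(x)$.
- **Hypercontractivity** [18]. A polynomial $\varphi$ of degree at most $D$ satisfies $\|\varphi\|_p\le(p-1)^{D/2}\|\varphi\|_2$ for $p\ge2$.
- **I-MMSE** [17]. Let $V$ be a bounded random vector independent of $Z$, and let $Y_s=\sqrt sV+Z$. The error $\mathrm{mmse}(s)=\mathbb E|V-\mathbb E[V\mid Y_s]|^2$ is nonincreasing, and $\mathcal I(V;Y_s)=\frac12\int_0^s\mathrm{mmse}$.

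**Lemma A.1 (Margin function).** For $0<\xi\le\epsilon\le1$ there is a $1$-Lipschitz $F$ with bounded derivatives of all orders such that $\pm F\ge\epsilon-\xi$ on $A_\pm$ and
$$\mathbb E\|\nabla^2F(X)\|_*\le 32\log(M+1)/\xi^2 .$$

*Proof.* Put $\beta=4\log(M+1)/\xi$. For each certified point $a$, with vectors $w_i^a$, define
$$h_a(x)=\frac1\beta\log\Big(1+\sum_{i=1}^Me^{\beta w_i^a\cdot(x-a)}\Big),\qquad \psi_\pm=\max\Big\{0,\ \sup_{a\in A_\pm}(\epsilon-h_a)\Big\}.$$
Each $h_a$ is nonnegative and $1$-Lipschitz, and $h_a(x)<\epsilon$ implies $x\in Q_a$. Hence $\psi_\pm$ are $1$-Lipschitz with values in $[0,\epsilon]$, and the open sets $\{\psi_+>0\}$ and $\{\psi_->0\}$ are disjoint. In particular, $\psi_++\psi_-\le\epsilon$.

The difference $\psi_+-\psi_-$ is also $1$-Lipschitz. The only case to check is $\psi_+(x)>0$ and $\psi_-(x')>0$. Then both functions vanish at some point of the segment $[x,x']$, so $\psi_+(x)+\psi_-(x')\le|x-x'|$.

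The Hessian of $h_a$ is $\beta$ times the covariance of a random vector of length at most $1$. It is therefore positive semidefinite with trace at most $\beta$. By the heat equation, $\mathbb Eh_a(x+\sqrt sPZ)\le h_a(x)+\beta s/2$ for every orthogonal projection $P$. Taking suprema gives
$$\mathbb E\psi_\pm(x+\sqrt sPZ)\ge\psi_\pm(x)-\beta s/2 .\tag{1}$$

Let $\psi^t_\pm(x)=\mathbb E\psi_\pm(x+\sqrt tZ)$ for $t>0$. These smooth functions inherit (1), and letting $s\to0$ gives $\operatorname{tr}(P\nabla^2\psi_\pm^t)\ge-\beta$. Choosing $P$ to project onto the negative eigenspace yields
$$\|\nabla^2\psi^t_\pm\|_*\le\Delta\psi^t_\pm+2\beta .\tag{2}$$

The function $m(t)=\mathbb E(\psi^t_++\psi^t_-)(X)$ takes values in $[0,\epsilon]$, and $m'(t)=\frac12\mathbb E\Delta(\psi_+^t+\psi_-^t)(X)$. Let $t_0=\xi/(2\beta)$. By the mean value theorem, some $t\in(0,t_0)$ has $m'(t)\le\epsilon/t_0$. Set $F=\psi^t_+-\psi^t_-$, which is $1$-Lipschitz. By (2),
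$$\mathbb E\|\nabla^2F\|_*\le2\epsilon/t_0+4\beta\le8\beta/\xi .$$

Finally, for $a\in A_+$ we have $h_a(a)=\xi/4$. So (1) with $P=I$ gives $\psi_+^t(a)\ge\epsilon-\xi/2$, and $F(a)\ge2\psi^t_+(a)-\epsilon\ge\epsilon-\xi$. The case of $A_-$ is symmetric. ∎

**Lemma A.2 (Recovery from little information).** Let $v:\mathbb R^d\to\mathbb R^d$ be smooth with bounded derivatives and $|v|\le1$. Suppose that $\mathbb E\|\nabla v\|_*\le K$ and $\mathbb E\|\nabla^2v\|_F^2\le H$, where $K,H\ge1$. For each $\tau\in(0,1)$ there is an $s$ such that $Y=\sqrt s\,v(X)+Z$ satisfies
$$\mathbb E\big|v(X)-\mathbb E[v(X)\mid Y]\big|^2\le\tau^2,\qquad\mathcal I(X;Y)\le4K^2H/\tau^4 .$$

*Proof.* Let $n=\lceil H/\tau^2\rceil$ and $s=4K^2n/\tau^4$. Write $X=(X_1+\dots+X_n)/\sqrt n$ with independent standard Gaussians $X_i$. The chain rule and independence give
$$\mathcal I(X;Y)=\sum_i\mathcal I(X_i;Y\mid X_{<i})\le\sum_i\mathcal I(X_i;Y,X_{>i}\mid X_{<i})=\sum_i\mathcal I(X_i;Y\mid X_{\ne i}).$$

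Fix $X_{\ne i}$, and let $\mathbb E_i$ average over $X_i$. Decompose $v(X)=\mathbb E_iv+BX_i+e$, where $e$ is orthogonal to all affine functions of $X_i$. Integration by parts gives $B=n^{-1/2}\mathbb E_i\nabla v(X)$. The remainder $e$ has only Hermite degrees $j\ge2$, so its covariance $\Sigma$ satisfies
$$\operatorname{tr}\Sigma\le\mathbb E_i\|\nabla^2v(X)\|_F^2/(2n^2).$$
Gaussians maximize entropy for a given covariance. Hence the information between $X_i$ and $Y$, for this value of $X_{\ne i}$, is at most
$$\tfrac12\log\det(I+sBB^\top+s\Sigma)\le\tfrac12\log\det(I+sBB^\top)+\tfrac s2\operatorname{tr}\Sigma\le\tfrac{\sqrt s}2\|B\|_*+\tfrac s2\operatorname{tr}\Sigma .$$
The first step uses concavity of $\log\det$, and the second uses $\log(1+x^2)\le x$ for $x\ge0$.

Averaging and summing over $i$, we obtain
$$\mathcal I(X;Y)\le\frac{K\sqrt{sn}}2+\frac{sH}{4n}\le\frac{s\tau^2}2\le\frac{4K^2H}{\tau^4}.$$
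Since $\mathcal I(v(X);Y)=\mathcal I(X;Y)$, the I-MMSE identity gives $\mathrm{mmse}(s)\le2\mathcal I(X;Y)/s\le\tau^2$. ∎

**Lemma A.3 (From information to dimension).** Let $|v|\le1$, $\tau\in(0,1)$ and $R\ge1$. Suppose that $\mathcal I(X;Y)\le R$ and that $\hat v(Y)=\mathbb E[v(X)\mid Y]$ satisfies $\mathbb E|v(X)-\hat v(Y)|^2\le\tau^2$. Put $\Lambda=(R+1)/\tau^2$. Then some subspace $U$ of dimension at most $e^2\Lambda^D/\tau^2$ satisfies $\|P_{U^\perp}\Pi_Dv\|_2\le3\tau$.

*Proof.* Let $p_y$ be the density of $X$ given $Y=y$, relative to Gaussian measure. Then $\mathbb E\log p_Y(X)\le R$. The negative part of $\log p_Y(X)$ has mean at most $1$, because $-p\log p\le1$. Markov's inequality gives $\Pr[p_Y(X)>e^\Lambda]\le\tau^2$.

Let $\tilde p_y=p_y\mathbf 1\{p_y\le e^\Lambda\}$, and define
$$\tilde v(x)=\mathbb E\big[\hat v(Y)\mathbf 1\{p_Y(X)\le e^\Lambda\}\mid X=x\big]=\mathbb E_Y\big[\hat v(Y)\,\tilde p_Y(x)\big].$$
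Jensen's inequality and $|\hat v|\le1$ give $\|v-\tilde v\|_2\le2\tau$.

We have $\|\tilde p_y\|_1\le1$ and $\|\tilde p_y\|_\infty\le e^\Lambda$, so $\|\tilde p_y\|_{\Lambda/(\Lambda-1)}\le e$. Hölder's inequality and hypercontractivity with $p=\Lambda\ge2$ then give
$$\|\Pi_D\tilde p_y\|_2\le\nu:=e\Lambda^{D/2}.$$

Regard $\Pi_D\tilde v$ as a matrix with $d$ rows, whose columns are indexed by an orthonormal basis of polynomials. It is the average of the rank-one matrices $\hat v(Y)\otimes\Pi_D\tilde p_Y$, so its nuclear norm is at most $\nu$. Let $U$ be spanned by its top $k=\lfloor\nu^2/\tau^2\rfloor$ left singular vectors, or by all of them if there are fewer. Each remaining singular value is at most $\nu/(k+1)$. Hence $\|P_{U^\perp}\Pi_D\tilde v\|_2^2\le\nu^2/(k+1)\le\tau^2$, and the triangle inequality finishes the proof. ∎

**Completing the proof.** Take $F=\sum_jF_j$ from Lemma A.1 with $\xi=\eta\epsilon/2$. Then $2/D\le\eta\xi^2$ and
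$$\mathbb E\|\nabla^2F\|_*\le K:=16D\log(M+1).$$
With $\rho=e^{-1/D}$, define
$$v(x)=\mathbb E\,\nabla F(\rho x+\sqrt{1-\rho^2}Z)=\sum_{j\ge1}\rho^{j-1}\nabla F_j(x).$$
Jensen's inequality gives $|v|\le1$ and $\mathbb E\|\nabla v\|_*\le K$. Also, $\mathbb E\|\nabla^2v\|_F^2\le\sup_{j\ge0}j^2e^{-2j/D}\le D^2$.

Apply Lemmas A.2 and A.3 with $H=D^2$ and $\tau^2=1/(9e^2D)$. Here $R\le CD^6\log^2M$ and $\Lambda\le CD^7\log^2M$, so $\dim U\le(CD^4\log M)^{2D}$.

Define $G(y)=\mathbb EF(y+P_{U^\perp}Z)$ for $y\in U$. This function is $1$-Lipschitz, and $G(P_UX)=\mathbb E[F(X)\mid P_UX]$. Conditioning on $P_UX$ preserves Hermite degree. For degrees up to $D$ we use the Gaussian Poincaré inequality on $U^\perp$. For higher degrees we use $\sum j\|F_j\|_2^2\le1$. This gives
$$\|F-G\circ P_U\|_2^2\le\sum_{j\le D}\|P_{U^\perp}\nabla F_j\|_2^2+\frac1D\le e^2\|P_{U^\perp}\Pi_Dv\|_2^2+\frac1D\le\frac2D\le\eta\xi^2 .$$
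The set $E=\{|F-G\circ P_U|\ge\xi\}$ thus has mass at most $\eta$. On $A_\pm\setminus E$ we have $\pm G\circ P_U>\epsilon-2\xi=(1-\eta)\epsilon$. ∎

## Appendix B: Proof of Theorem 3.4

**Lemma B.1 (Unions of polyhedra).** Let $\ell_{ji}$, for $j\le J$ and $i\le L$, be affine functions with unit gradients. For $r>0$ define
$$T_+=\{x:\min_j\max_i\ell_{ji}(x)<-r\},\qquad T_-=\{x:\min_j\max_i\ell_{ji}(x)>r\}.$$
For every $\zeta>0$ there are networks of types (a) and (b), with at most $4JL$ hidden neurons, that certify the label $\pm$ at radius $r$ on $T_\pm$ outside a set of mass $\zeta$.

*Proof.* Discard every $x_0$ for which some $\ell_{ji}(x_0)$ is within $\delta$ of $\{-r,0,r\}$. For small $\delta>0$ the discarded mass is at most $\zeta$. The range of $\ell_{ji}$ on the ball is $\ell_{ji}(x_0)+[-r,r]$.

*Type (b).* Absorbing an affine map into the next layer, assume that $\inf\sigma=0$ and $\sup\sigma\ge1$. Let
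$$z_j=\sigma\Big(\lambda\Big(\tfrac12-\sum_i\sigma(\lambda\ell_{ji})\Big)\Big),\qquad f=\sum_jz_j-\tfrac12,$$
with $\lambda$ large. On $T_+$, some inner sum has upper bound at most $L\sigma(-\lambda\delta)\le\frac14$. That $z_j$ has lower bound at least $\sigma(\lambda/4)>\frac12$, and all the others have nonnegative lower bounds. On $T_-$, every inner sum has lower bound at least $\sigma(\lambda\delta)\ge\frac34$. Every $z_j$ then has upper bound at most $\sigma(-\lambda/4)<1/(2J)$.

*Type (a).* Let $\sigma$ be the ReLU, choose $\lambda$ with $\lambda\delta>2+2r$, and set
$$s_{ji}=\sigma(\ell_{ji})-\lambda\sigma(-\ell_{ji}),\qquad z_j=\sigma\Big(1-\lambda\sum_i\sigma(s_{ji})\Big),\qquad f=\sum_jz_j-\tfrac12 .$$
Put $y_0=\ell_{ji}(x_0)$, and let $[l,u]$ be the CROWN-Ada interval of $s_{ji}$. By soundness, $l$ is at most the true minimum of $s_{ji}$ on the ball. There are four cases.

- If $y_0<-r$, then $u<0$ and both lines of $\sigma(s_{ji})$ are $0$.
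- If $y_0>r$, all three ReLUs are treated exactly. Then $\sigma(s_{ji})$ back-substitutes to $\ell_{ji}$, which is at least $\delta$ on the ball.
- If $\delta\le y_0\le r-\delta$, then $u=y_0+r\le2r$ and $l\le-\lambda\delta$.
- If $-r+\delta\le y_0\le-\delta$, then $u=(1+\lambda)(y_0+r)\le(1+\lambda)(r-\delta)$ and $l\le-\lambda(r+\delta)$.

In the last two cases $u<|l|$, so the lower line of $\sigma(s_{ji})$ is $0$.

Now let $[l_j,u_j]$ be the pre-activation interval of $z_j$. Its upper end uses only the lower lines of the $\sigma(s_{ji})$. Thus $u_j\le1$ always, and $u_j\le1-\lambda\delta<0$ if some $\ell_{ji}(x_0)>r$. On $T_-$ this happens for every $j$, so the output has upper bound $-\frac12$.

If $\ell_{ji}(x_0)<-r$ for all $i$, then $z_j$ back-substitutes to the constant $1$. Otherwise some $\ell_{ji}$ reaches $\delta$ on the ball. Then $l_j\le1-\lambda\delta<-1$, and the lower line of $z_j$ is $0$. On $T_+$ the output therefore has lower bound at least $\frac12$. ∎

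We use two standard facts about nets [19, §4.2]. A subset of a ball of radius $R$ in $\mathbb R^k$ contains a $\theta$-net of itself with at most $(1+2R/\theta)^k$ points. A $\kappa$-net $\mathcal W$ of the unit sphere satisfies $\max_{w\in\mathcal W}w\cdot a\ge(1-\kappa)|a|$.

**Completing the proof.** Let $r=(1-\eta)\epsilon$ and $\theta=\eta\epsilon/4$. Discard the inputs with $|P_Ux|^2>2k/\eta$, which have mass at most $\eta/2$. Let $\{a_j\}$ be a $\theta$-net of the projections of the remaining positive points of $S$. If there are none, a constant network suffices. Let $\{w_i\}$ be an $\eta/4$-net of the unit sphere of $U$, and put
$$\ell_{ji}(x)=w_i\cdot(x-a_j)-r-2\theta .$$
Each remaining positive point of $S$ lies in $T_+$. A negative point $x\in S$ has $|P_Ux-a_j|\ge2\epsilon$ for every $j$, by robustness at both points. Hence
$$\max_i\ell_{ji}(x)\ge2\epsilon(1-\eta/4)-r-2\theta>r,$$
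and $x\in T_-$. Apply Lemma B.1 with $\zeta=\eta/2$. The net bounds give $4JL\le(Ck/(\epsilon\eta^3))^k$. ∎

## Appendix C: Proof of Theorem 4.1

Let $q=\lfloor10^{-10}/\epsilon^2\rfloor$ and $b=\lfloor(\log N)^{2/3}\rfloor$. The input is $(x,y)$, where $x=(x^1,\dots,x^q)\in(\mathbb R^b)^q$ and $y\in(\mathbb R^b)^{\otimes q}$. Write $\hat x=\bigotimes_ix^i/|x^i|$. The target label is $\operatorname{sign}\langle y,\hat x\rangle$, a Gaussian analogue of the Boolean address function.

**The network.** Let $\Omega=\{x:\sqrt b/2\le|x^i|\le2\sqrt b\text{ for all }i\}$, which has mass at least $0.99$ for large $b$. Take an $\epsilon$-net $\mathcal Z\subset\Omega$, and a $\frac12$-net $\mathcal W$ of the unit sphere of $\mathbb R^{bq}$. For each $z\in\mathcal Z$, form the group of affine functions
$$w\cdot(x-z)-3\epsilon\quad(w\in\mathcal W),\qquad-\langle y,\hat z\rangle .$$
Apply Lemma B.1(a) with $r=\epsilon$ and $\zeta=0.005$. For large $N$, the network has $\exp(O(bq\log(bq/\epsilon)))\le N$ hidden neurons.

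**It certifies the target.** For $x\in\Omega$ define
$$\Gamma=\max\{|\langle y,\hat z-\hat x\rangle|:\ z\in\mathcal Z,\ |z-x|\le8\epsilon\}.$$
If $\langle y,\hat x\rangle>\epsilon+\Gamma$, the nearest net point shows that $(x,y)\in T_+$. If $\langle y,\hat x\rangle<-\epsilon-\Gamma$, then $(x,y)\in T_-$. Indeed, $-\langle y,\hat z\rangle>\epsilon$ when $|z-x|\le8\epsilon$, and otherwise some $w\cdot(x-z)-3\epsilon$ exceeds $\epsilon$.

For $z,z'\in\Omega$, the inequality $1-\prod c_i\le\sum(1-c_i)$ for $c_i\in[-1,1]$ gives
$$|\hat z-\hat z'|^2\le\sum_i\Big|\frac{z^i}{|z^i|}-\frac{z'^i}{|z'^i|}\Big|^2\le\sum_i\frac{|z^i-z'^i|^2}{|z^i||z'^i|}\le\frac4b|z-z'|^2 .$$
The Sudakov–Fernique inequality [19, Thm. 7.2.11] states that, of two centered Gaussian processes, the one with smaller $L^2$ increments has the smaller expected maximum. Fix $x$, and index by $x$ together with the net points within $8\epsilon$ of it. Compare $\langle y,\hat z-\hat x\rangle$ with $2b^{-1/2}\langle Z,z-x\rangle$, where $Z$ is standard Gaussian in $\mathbb R^{bq}$. Treating the two signs separately gives
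$$\mathbb E_y\Gamma\le2\cdot2b^{-1/2}\cdot8\epsilon\sqrt{bq}=32\epsilon\sqrt q\le32\cdot10^{-5}.$$
So $\Pr[\Gamma>0.02]\le0.016$. Since $\langle y,\hat x\rangle$ is standard normal, $\Pr[|\langle y,\hat x\rangle|\le0.02+\epsilon]\le0.017$. Adding the four failure probabilities shows that the target label is certified on mass at least $0.95$.

**It needs many features.** Any $k$ linear features are determined by $x$ and $P_Vy$, for a fixed subspace $V$ of dimension at most $k$. Given these, the best prediction of the target is $\operatorname{sign}\langle y,P_V\hat x\rangle$. Conditionally on $x$, it is correct with probability
$$\tfrac12+\tfrac1\pi\arcsin|P_V\hat x|\le\tfrac12+\tfrac12|P_V\hat x| .$$
Since $\mathbb E\hat x\hat x^\top=b^{-q}I$, we have $\mathbb E|P_V\hat x|\le\sqrt{k/b^q}$. If $k\le b^q/100$, the error is at least $0.45$, and at least $0.4$ of it lies on inputs certified with the target label. Finally, $b^q/100\ge(\log N)^{q/2}$ for large $N$, and $q/2\ge c/\epsilon^2$. ∎

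## Appendix D: Proof of Proposition 4.2

Let $T=(|X|^2-d)/\sqrt{2d}$. It has mean $0$ and variance $1$, and converges in law to $\mathcal N(0,1)$.

**Upper bound.** Split the coordinates into $\sqrt d$ blocks of size $\sqrt d$. As facet normals at $x_0$, take $\pm x_0/|x_0|$ and a $\frac12$-net of the unit sphere of each block. Then $M\le2+\sqrt d\,5^{\sqrt d}$. On $Q_{x_0}$, every block of $x-x_0$ has length at most $2\epsilon$, so
$$\big||x|^2-|x_0|^2\big|\le2\epsilon|x_0|+4\epsilon^2\sqrt d .$$
The mass of points $x_0$ for which the label is not constant on $Q_{x_0}$ is therefore $O(\epsilon)+o(1)$.

**Lower bound.** Let $w_1,\dots,w_n$ be the normalized nonzero rows of the first layer. Interval bounds use the input only through the first-layer intervals. So a certificate at $a$ holds wherever $\max_i|w_i\cdot(x-a)|\le r$.

Let $A$ be the set of correctly certified negative points, and define
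$$\varphi(x)=\min\Big\{1,\ \frac1r\inf_{a\in A}\max_i|w_i\cdot(x-a)|\Big\}.$$
Then $\varphi=\mathbf 1\{T>0\}$ on mass at least $0.99$. By Cauchy–Schwarz, $\mathbb E[\varphi T]\ge\mathbb E\max(T,0)-0.1\ge\frac14$ for large $d$. On the other hand, Gaussian integration by parts gives
$$\sqrt{2d}\,\mathbb E[\varphi T]=\mathbb E[X\cdot\nabla\varphi(X)]\le\frac1r\mathbb E\max_i|w_i\cdot X|\le\frac{\sqrt{2\log(2n)}}r .$$
Hence $\log(2n)\ge r^2d/16$. ∎
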